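# Rényi-infinity constrained sampling needs $\widetilde\Omega(d^{3/2})$ membership queries on near-balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kook and Zhang showed that a well-rounded convex body can be sampled in the Rényi-infinity divergence at the cost then known for total variation. We show that Rényi guarantees can be strictly more expensive. Fix $q\in(1,\infty]$. Without a warm start, sampling in $\mathcal R_q$ from bodies $B_1\subseteq\mathcal K\subseteq B_D$ in $\mathbb R^d$ requires $\widetilde\Omega(d^{3/2}D)$ expected membership queries, for $1.01\le D\le\sqrt d/\log d$. This holds even if the covariance has norm $O(D^2/d)$, the sampler may fail half of the time, and the divergence may be a small multiple of $D\sqrt d$. For constant $D$ and under this covariance bound, the exponent $3/2$ is sharp.

For $D\le2$, the same hard family can be sampled to vanishing KL divergence with $\widetilde O(d)$ queries. On that family, the query complexity therefore jumps by a factor $\widetilde\Omega(\sqrt d)$ between the order $q=1$ and every fixed order $q>1$.

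## 1 Introduction

Let $\mathcal K\subset\mathbb R^d$ be a convex body with $B_1\subseteq\mathcal K\subseteq B_D$, where $B_r$ is the ball of radius $r$ about the origin, and let $\pi$ be its uniform distribution. Since [DFK91], the standard measure of the cost of sampling from $\pi$ has been the number of queries to a membership oracle for $\mathcal K$. The error of a sampler can be measured at several levels:
$$2\,\mathsf{TV}^2\le\mathsf{KL}\le\mathcal R_q\le\mathcal R_\infty .$$

For well-rounded bodies, those with $\mathbb E_\pi\|X\|^2\le C^2d$, Gaussian cooling reaches the left end of this chain with $\widetilde O(C^2d^3)$ queries [CV18]. Kook and Zhang [KZ24] reached the right end at the same cost. Their theorem compares two upper bounds, and it leaves open whether the two problems are equally hard.

> *Does a Rényi guarantee ever require more membership queries than a guarantee in $\mathsf{TV}$ or $\mathsf{KL}$?*

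**True warm starts.** Most samplers first generate a warm start and then run a Markov chain from it. The main step in [KZ24] is to generate a *true* warm start, meaning a law with $\mathcal R_\infty=O(1)$. The upper bound for this phase is much larger than the cost $\widetilde O(d^2\|\Sigma\|)$ of sampling from a warm start [KVZ24] when the covariance $\Sigma$ of $\pi$ has small norm.

**Question 1.** *Is generating a true warm start harder than sampling from one, for every algorithm?*

**TV-collapse.** Earlier annealing schemes produce a law that is only close in $\mathsf{TV}$ to a warm one, a loss that [KZ24] calls TV-collapse. The post-processing of [MV22] repairs the loss, but it needs exponentially small $\mathsf{TV}$ error and so costs a factor $\operatorname{poly}(d)$. The algorithm of [KZ24] avoids that factor at the level of $d^3$ queries.

**Question 2.** *Can a faster sampler with guarantees in $\mathsf{TV}$ or $\mathsf{KL}$ always be upgraded to $\mathcal R_\infty$ with polylogarithmic overhead?*

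### 1.1 Contributions

We answer the first question positively and the second negatively, using bodies that are close to a ball. Let $\mathscr C_d(D)$ be the class of convex bodies with
$$B_1\subseteq\mathcal K\subseteq B_D,\qquad\|\Sigma_{\mathcal K}\|\le500\,D^2/d .$$
Since $\operatorname{tr}\Sigma_{\mathcal K}\le D^2$ always holds, the second condition excludes directions of unusually large variance. As in [KZ24], the centroid need not be the origin. Our construction uses this freedom.

**Result 1: The cost of a true warm start.**

**Theorem 3** (informal version of Theorems 16 and 18). *Fix $q\in(1,\infty]$ and let $1.01\le D\le\sqrt d/\log d$. Without a warm start, sampling with $\mathcal R_q\le D\sqrt d/10^4$ on $\mathscr C_d(D)$ requires $\Omega(d^{3/2}D/\log^6d)$ expected membership queries. Conversely, $\widetilde O(d^{3/2}D^2)$ queries suffice for $\mathcal R_\infty\le\log2$. In both statements the sampler may declare failure with probability $1/2$.*

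For constant $D$, a true warm start on $\mathscr C_d(D)$ thus costs $\widetilde\Theta(d^{3/2})$ queries. Sampling in $\mathcal R_q$ from such a start costs $\widetilde O(d)$ for fixed finite $q$ [KVZ24]. The gap remains polynomial for all $D\le d^{1/2-\epsilon}$.

In the parameters of [KZ24], these bodies are well-rounded with $C=D/\sqrt d$, and the lower bound reads $\widetilde\Omega(Cd^2)$. At $C\asymp d^{-1/2}$ this is $\widetilde\Omega(C^2d^{5/2})$. Hence their rate $C^2d^3$ cannot be lowered to $C^2d^{5/2-\epsilon}$ uniformly in $C$. For $C\asymp1$ we obtain only $\widetilde\Omega(d^2)$.

**Result 2: A separation between KL and Rényi divergence.**

**Theorem 4** (informal version of Theorem 19). *For $1.01\le D\le2$, the family of bodies behind Theorem 3 can be sampled to KL divergence $O(\log d/d)$ with $\widetilde O(d)$ membership queries, without failure and without a warm start.*

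The lower bound is therefore caused by the choice of divergence. On this family, every upgrade of that sampler from $\mathsf{KL}$ to $\mathcal R_q$ loses a factor $\widetilde\Omega(\sqrt d)$.

### 1.2 Techniques and challenges

**Rényi accuracy forces high confidence.** Suppose that a region carries almost all the mass of one body, but only an $e^{-k}$ fraction of a second body. A sampler in $\mathsf{TV}$ may mistake the second body for the first with small constant probability. A sampler in $\mathcal R_q$ may do so only with probability $e^{-\Omega(k)}$. It must therefore collect $\Omega(k)$ nats of evidence *while running on the first body*. We construct bodies with $k\asymp D\sqrt d$ on which a query yields $\widetilde O(1/d)$ nats.

**A hidden flat direction.** The first body is an intersection of many balls with Gaussian centers. For the second, we shift the centers along a hidden direction $u$, and we remove the curvature along $u$ on a long stretch that begins at $\langle u,x\rangle\asymp\sqrt{\log d}$. The volume of the cross-sections grows exponentially along this stretch. A query chosen independently of $u$ almost never reaches it, so the only available evidence is the shift of the centers.

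**The direction of the divergence.** A bound on mutual information would not suffice, because $u$ can be learned with $\widetilde O(d)$ queries when it is present. We need the KL divergence *from the unshifted transcript to the shifted one*. We bound it by using Talagrand's inequality to control both the gradient and the Laplacian of the log-odds of each answer, as functions of the shift.

**Staying inside the class.** The transcripts that mislead the sampler are exponentially rare, and the bodies that produce them might be atypical. We show that the second body has the required geometry, except with probability $e^{-\Omega(d)}$, on one monotone event. A comparison of posteriors then handles that event.

### 1.3 Related work

**Upper bounds.** Kook and Vempala obtained subcubic cold-start bounds for near-isotropic bodies [KV25], most recently $\widetilde O(q^{1/2}d^{5/2})$ in $\mathcal R_q$ [KV26]. They raise the possibility that $d^{5/2}$ is optimal, in view of a lower bound of Lee and Vempala for the Speedy walk [LV24]. Our theorem applies to all algorithms, but concerns smaller $D$ and uncentered bodies, so it does not settle their question. The truncated cone of [LV24], whose log-Sobolev constant far exceeds its Poincaré constant, is the model for our flat direction. Our upper bounds adapt the sampler for Lipschitz potentials of [GLL22] and the smoothing of [MV22].

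**Lower bounds.** Vempala [Vem26] improved the linear sampling bound of [GRV15] to $\widetilde\Omega(d^2)$. His bound holds in $\mathsf{TV}$ and uses parallelepipeds with $D=O(d)$. We know of no earlier superlinear bound for constant $D$, and of no earlier separation between divergences in the membership model.

The closest construction is that of Liu, Peng, Stepin and Tang [LPST26]. They hide a common shift in Gaussian facet normals, bound the mutual information, and deduce that isotropic rounding needs $\widetilde\Omega(d^3)$ queries. We use the same kind of shift, but a much larger one. Revealing the first violated constraint, so that the posterior stays a product, goes back to [RV08]. A related estimate on posterior means for maxima of linear functions appears in [ZZQL26]. Hiding a direction behind a threshold is familiar from lower bounds for parallel optimization [Nem94, BJLLS19].

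### 1.4 Organization

§2 fixes the model and collects known inequalities. §3 constructs the bodies, and §4 bounds the information in a transcript. We combine the two in §5. The upper bounds are proved in §6.

## 2 Preliminaries

### 2.1 Notation

We write $\ell=\log d$ and assume that $d$ is sufficiently large. Constants are not optimized. The symbols $\lesssim$, $O$ and $\Omega$ hide universal constants, and a tilde hides powers of $\ell$. The covariance of $\mu$ is $\Sigma_\mu$, and $\pi_{\mathcal K}$ is the uniform law on $\mathcal K$, with covariance $\Sigma_{\mathcal K}$.

### 2.2 Basic notions

For $1<q<\infty$, let $\mathcal R_q(\nu\|\pi)=\frac1{q-1}\log\int(\mathrm d\nu/\mathrm d\pi)^q\,\mathrm d\pi$, and let $\mathcal R_\infty(\nu\|\pi)=\log\operatorname{ess\,sup}\mathrm d\nu/\mathrm d\pi$. Both are infinite unless $\nu\ll\pi$. By Hölder's inequality, every event $A$ satisfies
$$\nu(A)\le\big(e^{\mathcal R_q(\nu\|\pi)}\,\pi(A)\big)^{1-1/q}.\tag{2.1}$$

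**Definition 5** (Sampler). A *$(q,\Delta)$-sampler* for a class of bodies is a randomized algorithm that makes adaptive membership queries and then returns a point or declares failure. On each body $\mathcal K$ of the class, it fails with probability at most $1/2$, and its output law $\nu$ conditional on success satisfies $\mathcal R_q(\nu\|\pi_{\mathcal K})\le\Delta$. Its *cost* is the supremum over the class of the expected number of queries. Other computation is free.

### 2.3 Functional inequalities for constrained distributions

Let $C_{\mathsf{LSI}}(\mu)$ be the least $L$ with $\operatorname{Ent}_\mu f^2\le2L\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth $f$.

**Lemma 6** ([BGL14, Bal97]). *Let $\mu$ be $\alpha$-strongly log-concave, possibly restricted to a convex set. Then*
$$C_{\mathsf{LSI}}(\mu)\le\tfrac1\alpha,\qquad\Sigma_\mu\preceq\tfrac1\alpha I,\qquad W_2^2(\nu,\mu)\le\tfrac2\alpha\mathsf{KL}(\nu\|\mu),\qquad\mathbb E_\mu e^{F-\mathbb E_\mu F}\le e^{G^2/(2\alpha)}$$
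*for all $\nu$ and all $G$-Lipschitz $F$. For $\theta$ uniform on the unit sphere of $\mathbb R^k$, the last inequality holds with $\alpha=k-1$. Moreover, $\mathbb P(\langle a,\theta\rangle\ge v)\le e^{-kv^2/(2\|a\|^2)}$ for $v>0$.*

**Lemma 7** ([LV24, KV25]). *A log-concave law $\mu$ supported in $B_D\subset\mathbb R^d$ satisfies $C_{\mathsf{LSI}}(\mu)=\widetilde O(D\|\Sigma_\mu\|^{1/2})$.*

**Lemma 8.** *If $\mu$ is log-concave and $\mu\ge\frac12\mu'$ for a probability measure $\mu'$, then $\|\Sigma_\mu\|\le114\|\Sigma_{\mu'}\|$.*

*Proof.* By Chebyshev's inequality, the marginal of $\mu$ in any direction gives mass at least $3/8$ to an interval of length $4\|\Sigma_{\mu'}\|^{1/2}$. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [LV07]. Hence $v\le(32/3)^2\|\Sigma_{\mu'}\|$. ∎

The *proximal sampler* [LST21] with target $\mu$ and variance $h$ moves from $x$ in two steps. It draws $y\sim\mathcal N(x,hI)$, and then draws $x'$ with density proportional to $\mu(x')e^{-\|x'-y\|^2/(2h)}$. Its kernel $P$ is reversible with respect to $\mu$. For $\mu=\pi_{\mathcal K}$, the algorithm Prox-uniform of [KZ24] implements the second step by rejection, and declares failure after a threshold number of trials.

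**Lemma 9** ([CCSW22, KVZ24]; see also [KZ24, §§3–4]).

1. *For a log-concave $\mu$ supported on a convex body, $\mathsf{KL}(\rho P^j\|\mu)\le(1+h/C_{\mathsf{LSI}}(\mu))^{-2j}\,\mathsf{KL}(\rho\|\mu)$.*
2. *If $\mu=\pi_{\mathcal K}$ and $\mathcal K\subseteq B_D$, then $\mathcal R_2(\delta_xP^j\|\mu)\le1/10$ for every $x\in\mathcal K$ after $j=\widetilde O\big((1+h^{-1}C_{\mathsf{LSI}}(\mu))\log(d+D^2/h)\big)$ iterations.*
3. *Let $B_1\subseteq\mathcal K$, $J\le\operatorname{poly}(d)$ and $h=(2d^2\log(900J))^{-1}$. With a suitable threshold, $J$ iterations of Prox-uniform started from $\pi_{\mathcal K}$ fail with probability at most $1/100$ and use $\widetilde O(J)$ expected queries.*

## 3 Near-balls with a hidden flat direction

### 3.1 The hard family

Fix $1.01\le D\le\sqrt d/\ell$. Write points of $\mathbb R^d$ as $(x,w)\in\mathbb R^n\times\mathbb R^p$, where $n=\lfloor d/2\rfloor$ and $p=d-n$. Set
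$$\delta=10^{-3},\quad\sigma=\frac D{1000},\quad\beta=\sigma\ell,\quad\tau=10\sqrt\ell,\quad s=\frac{\sqrt d}\ell,\quad m=\big\lceil e^{(1-\delta)\ell^2/2}\big\rceil .$$
We will repeatedly use
$$\frac\ell{1000}\le\beta\le\frac{\sqrt d}{1000},\qquad\tau=o(\beta),\qquad\beta s=\sigma\sqrt d=o(d).$$

For $g=(g_1,\dots,g_m)\in(\mathbb R^n)^m$ and a unit vector $u\in\mathbb R^n$, define
$$\Gamma(x)=\max_{j\le m}\langle g_j,x\rangle,\qquad\varphi(t)=\tfrac12(t-\tau)_+^2-\tfrac12(t-s)_+^2,$$
$$V_g(x)=\tfrac12\|x\|^2+\sigma\Gamma(x),\qquad V_{g,u}(x)=V_g(x)-\varphi(\langle u,x\rangle).$$
Since $0\le\varphi''\le1$, the functions $\varphi$, $V_g$ and $V_{g,u}$ are convex. Also $0\le\varphi(t)\le st_+$. For a convex function $V$, put
$$\mathcal K[V]=\{(x,w):\|w\|^2+2V(x)\le d\}.$$
We call $\mathcal K[V_g]$ a *plain* body and $\mathcal K[V_{g,u}]$ a *stretched* body. The two agree on the half-space $\langle u,x\rangle\le\tau$.

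**Definition 10** (Regularity). The pair $(g,u)$ is *regular* if the following hold.

- **(R1)** $\|g_j\|\le\sqrt d$ for all $j$.
- **(R2)** $\Gamma(x)\ge(1-\delta)\ell\|x\|-\ell\langle u,x\rangle$ for all $x$.
- **(R3)** All but a $d^{-2}$ fraction of unit vectors $\theta\perp u$ are *good*, meaning that $\Gamma(\theta+\alpha u)\le\ell(1-\alpha/2)$ for all $\alpha\in[0,1/5]$.

The tuple $g$ alone is *regular* if (R1) holds and $\Gamma\ge0$. Let $r=\sqrt d/(1+2\sigma)$. The family $\mathscr H_d(D)$ consists of the bodies $r^{-1}\mathcal K[V_g]$ for regular $g$ and $r^{-1}\mathcal K[V_{g,u}]$ for regular $(g,u)$.

The factor $r^{-1}$ does not affect query complexity, so we work with the unscaled bodies unless we say otherwise.

We use two laws for $(g,u)$. Under both, $u$ is uniform on the sphere and the $g_j$ are i.i.d. given $u$:
$$\mathbf P:\ g_j\sim\mathcal N(0,I_n),\qquad\qquad\mathbf Q:\ g_j\sim\mathcal N(-\ell u,I_n).$$
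Write $\xi_j=\langle g_j,u\rangle$, and let $\mathcal M$ be the event $\{\max_j\xi_j\le2\ell\}$.

**Lemma 11.** *Both $\mathbf P(g\text{ is not regular})$ and $\mathbf Q(\mathcal M\text{ holds and }(g,u)\text{ is not regular})$ are $e^{-\Omega(d)}$.*

*Proof.* Let $\bar g_j=g_j$ under $\mathbf P$ and $\bar g_j=g_j+\ell u$ under $\mathbf Q$. These are independent standard Gaussians.

**Norms.** Since $\log m=o(d)$, except with probability $e^{-\Omega(d)}$ we have
$$\|\bar g_j\|\le(1+\delta/4)\sqrt{n-1}\quad\text{for all }j.\tag{3.1}$$
This implies (R1).

**Lower bound on $\Gamma$.** For a fixed unit vector $\theta$,
$$m\,\mathbb P\big(\langle\bar g_1,\theta\rangle\ge(1-\delta)\ell+1\big)\ge e^{\delta(1-\delta)\ell^2/2-O(\ell)}\ge d^3 .$$
So $\max_j\langle\bar g_j,\theta\rangle\ge(1-\delta)\ell+1$ except with probability $e^{-d^3}$. Take a union bound over a $d^{-1/2}$-net of the sphere of size at most $(3\sqrt d)^n$. Together with (3.1), this gives $\max_j\langle\bar g_j,x\rangle\ge(1-\delta)\ell\|x\|$ for all $x$. That is (R2) under $\mathbf Q$, and it implies $\Gamma\ge0$ under $\mathbf P$.

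**Good directions.** Work under $\mathbf Q$. Put $\zeta_j=(\xi_j+\ell/2)_+$ and $v_j=\ell-\zeta_j/5$. A unit vector $\theta\perp u$ is good if $\langle g_j,\theta\rangle\le v_j$ for all $j$, because then
$$\langle g_j,\theta+\alpha u\rangle\le v_j+\alpha\zeta_j-\alpha\ell/2\le\ell-\alpha\ell/2\qquad(0\le\alpha\le1/5).$$
If $\xi_j\le2\ell$, then $v_j\ge\ell/2$. On $\mathcal M$ and (3.1), Lemma 6 therefore bounds the fraction of directions that are not good by $\sum_jY_j$, where
$$Y_j=e^{-(1-\delta/2)v_j^2/2}\,\mathbb 1[\xi_j\le2\ell]\le e^{-\ell^2/10}.$$
The $Y_j$ are independent. Since $v_j^2\ge\ell^2-2\ell\zeta_j/5$ and $\xi_j+\ell/2\sim\mathcal N(-\ell/2,1)$,
$$\sum_j\mathbb EY_j\le m\,e^{-(1-\delta/2)\ell^2/2}\big(1+e^{-\ell^2/10+\ell^2/50}\big)\le4e^{-\delta\ell^2/4}.$$
We have $d^4Y_j\le1$, and $e^v\le1+2v$ on $[0,1]$. Hence $\mathbb E\exp(d^4\sum_jY_j)\le e$, and Markov's inequality gives $\mathbf Q(\sum_jY_j>d^{-2})\le e^{1-d^2}$. ∎

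### 3.2 Where the mass of a stretched body lies

**Lemma 12.** *Let $(g,u)$ be regular and let $\pi$ be uniform on $\mathcal K[V_{g,u}]$. Then*
$$\pi(\langle u,x\rangle\le\tau)\le e^{-\sigma\sqrt d/5}\qquad\text{and}\qquad\pi(\langle u,x\rangle\le s)\le d^{-3}.$$

*Proof.* Write $x=y+tu$ with $y\perp u$, and let $V_\infty(x)=V_g(x)-\frac12(t-\tau)_+^2$, which is convex. Let $F(t)$ and $F_\infty(t)$ be the $(d-1)$-dimensional volumes of the sections of $\mathcal K[V_{g,u}]$ and $\mathcal K[V_\infty]$ at height $t$. They agree for $t\le s$, and $F_\infty$ is log-concave by the Brunn–Minkowski inequality. For $t\ge\tau$, the section of $\mathcal K[V_\infty]$ is
$$S(t)=\{(y,w):\|y\|^2+\|w\|^2+2\sigma\Gamma(y+tu)\le d-2\tau t+\tau^2\}.$$
We compare two of these sections with the sets
$$A(E)=\{(y,w):\|y\|^2+\|w\|^2+2\beta\|y\|\le E\}.$$

**The section at $s$.** By (R2), points of $S(s)$ satisfy
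$$\|y\|^2+\|w\|^2+2(1-\delta)\beta\|y\|\le d+2\beta s .$$
In particular $\|y\|\le2\sqrt d$. Since $s=o(\sqrt d)$, it follows that $S(s)\subseteq A(E)$ for $E=d+\beta\sqrt d/200$.

**The section at $s'=\sqrt d/20$.** Suppose that $\|y\|\ge\sqrt d/4$ and that $y/\|y\|$ is good. Then $s'/\|y\|\le1/5$, so $\Gamma(y+s'u)\le\ell\|y\|-\ell s'/2$. As $\tau\le\beta/10$, the set $S(s')$ contains every such point of $A(E')$, where $E'=d+\beta\sqrt d/25$.

Under the uniform law on $A(E')$, the direction of $y$ is uniform and independent of $\rho=\|y\|$. The density of $\rho$ is proportional to $\rho^{n-2}(E'-\rho^2-2\beta\rho)_+^{p/2}$. It increases on $[0,\sqrt d/2]$, because there
$$\frac{p\rho(\rho+\beta)}{E'-\rho^2-2\beta\rho}\le0.36\,p<n-2 .$$
Thus $\rho\ge\sqrt d/4$ on at least half of $A(E')$. By (R3), $F_\infty(s')\ge\frac13\operatorname{vol}A(E')$.

**The growth rate.** Since $A(E')\supseteq(E'/E)^{1/2}A(E)$,
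$$\log\frac{F_\infty(s')}{F_\infty(s)}\ge\frac{d-1}2\cdot\frac{E'-E}{E'}-\log3\ge\frac{\beta\sqrt d}{80}=\frac{\beta s'}4 .$$
Here $F_\infty(s)>0$, because $F_\infty$ is positive at $0$ and at $s'$. Concavity of $\log F_\infty$ now gives
$$F(t-v)\le e^{-\beta v/4}F(t)\qquad(t\le s,\ v\ge0),\tag{3.2}$$
$$F_\infty(s+v)\ge e^{\beta v/4}F(s)\qquad(0\le v\le s'-s).\tag{3.3}$$
Integrating (3.2) over $t\le s$ with $v=s-\tau$ yields $\pi(t\le\tau)\le e^{-\beta(s-\tau)/4}\le e^{-\sigma\sqrt d/5}$.

**Beyond $s$.** By (R3) there is a $\theta$ such that $\theta$ and $-\theta$ are both good. Convexity then gives $\Gamma(u/5)\le\ell$. Hence $2V_\infty(tu)\le2\tau t+10\beta t\le d/2$ for $s\le t\le2s$.

Let $v\in[\sqrt\ell,\sqrt\ell+1]$. The section of $\mathcal K[V_{g,u}]$ at height $s+v$ is given by $\|w\|^2+2V_\infty\le d-v^2$. By convexity and the last estimate, it contains $(1-2v^2/d)\,S(s+v)$. So (3.3) gives
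$$F(s+v)\ge e^{\beta v/4-3v^2}F(s)\ge d^3F(s),$$
where we used $\beta v\ge\ell^{3/2}/1000$. On the other hand, (3.2) gives $\int_{-\infty}^sF\le4F(s)/\beta\le F(s)$. The second claim follows. ∎

### 3.3 Radii and covariance

For a plain body let $\widetilde V=V_g$. For a stretched body let
$$\widetilde V(x)=V_g(x)-(s-\tau)\langle u,x\rangle+\tfrac12(s^2-\tau^2).\tag{3.4}$$

**Lemma 13.** *Let $\mathcal K=\mathcal K[V]$ be a regular plain or stretched body.*

1. *We have $B_r\subseteq\mathcal K\subseteq B_{1.003\sqrt d}$.*
2. *The function $\widetilde V$ is $1$-strongly convex, $\widetilde V\ge V\ge-d/2$, and $\pi_{\mathcal K}(\mathcal K[\widetilde V])\ge1-d^{-3}$.*
3. *We have $\|\Sigma_{\mathcal K}\|\le456$.*

*Consequently $\mathscr H_d(D)\subseteq\mathscr C_d(D)$.*

*Proof.* (1) On $B_r$, (R1) gives $\|w\|^2+2V\le r^2+2\sigma\sqrt d\,r\le d$. In both cases $\Gamma(x)\ge-\ell\|x\|$, so
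$$V(x)\ge\tfrac12\|x\|^2-(s+\beta)\|x\|\ge-d/2 .$$
A point $X\in\mathcal K$ thus satisfies $\|X\|^2\le d+2(s+\beta)\|X\|$. Hence $\|X\|\le\sqrt d+2(s+\beta)\le1.003\sqrt d$.

(2) Formula (3.4) replaces the convex function $\varphi$ by its tangent line at $s$, which coincides with $\varphi$ on $[s,\infty)$. So $\widetilde V\ge V$, with equality where $\langle u,x\rangle\ge s$. Now apply Lemma 12.

(3) On $\mathcal K[\widetilde V]$, the marginal of $x$ is proportional to $e^{-\Psi(\widetilde V(x))}$, where
$$\Psi(v)=-\tfrac p2\log(1-2v/d)\quad(v<d/2),\qquad\Psi(v)=\infty\quad(v\ge d/2).\tag{3.5}$$
The function $\Psi$ is convex, and $\Psi'\ge1/4$ on $[-d/2,d/2)$. The marginal is therefore $\frac14$-strongly log-concave, and its covariance is at most $4I$. Given $x$, the vector $w$ is uniform on a centered ball of squared radius at most $2d$. It is uncorrelated with $x$ and has covariance at most $4I$. Thus $\|\Sigma_{\mathcal K[\widetilde V]}\|\le4$, and Lemma 8 applies.

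After scaling by $r^{-1}$, the outer radius is at most $1.003(1+D/500)\le D$. The covariance has norm at most $456(1+2\sigma)^2/d\le500D^2/d$. ∎

## 4 Information in a membership transcript

A *test* asks whether $\langle g_j,x\rangle>b$, for chosen $j$, $x$ and $b$. A *scan* at $(x,b)$ runs this test for $j=1,2,\dots,m$ and stops at the first positive answer. One scan decides whether $(x,w)\in\mathcal K[V_g]$: take $b=(d-\|x\|^2-\|w\|^2)/(2\sigma)$.

After any sequence of tests, the tuples $g$ consistent with the answers form a product of convex sets. It therefore suffices to study one Gaussian vector restricted to a convex set. Write $\gamma_z=\mathcal N(z,I_n)$, and let $\mathsf{kl}$ denote the KL divergence between Bernoulli laws.

### 4.1 Per-test guarantees

A scan may contain superpolynomially many tests. We therefore need a bound for each test that scales with its chance of being positive.

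**Lemma 14.** *Let a convex set $S\subseteq\mathbb R^n$ be the disjoint union of two convex sets $S_+,S_-$ of positive volume, and put $a(z)=\gamma_z(S_+)/\gamma_z(S)$. If $z$ is uniform on the sphere of radius $\ell$, then*
$$\mathbb E\,\mathsf{kl}\big(a(0)\,\|\,a(z)\big)\lesssim\frac{\ell^6}d\Big(a(0)+\frac1m\Big).$$

*Proof.* Define the smooth functions
$$f=\log\frac a{1-a},\qquad\lambda=\log\frac1{a(1-a)}=\log(2+2\cosh f),$$
and write $\lambda_0=\lambda(0)$.

**Derivatives of $f$.** Let $\nu_\pm=\gamma_z(\cdot\mid S_\pm)$. Differentiating $\log\gamma_z(S_\pm)$ in $z$ gives
$$\nabla f=\mathbb E_{\nu_+}X-\mathbb E_{\nu_-}X,\qquad\operatorname{tr}\nabla^2f=\operatorname{tr}\Sigma_{\nu_+}-\operatorname{tr}\Sigma_{\nu_-}.$$
The law $\gamma_z(\cdot\mid S)$ is $1$-strongly log-concave. The divergences of $\nu_+$ and $\nu_-$ from it are $\log\frac1a$ and $\log\frac1{1-a}$. By Lemma 6 and the triangle inequality, $W_2(\nu_+,\nu_-)\le2\sqrt\lambda$.

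This distance bounds the distance between the two means. It also bounds the difference between the two numbers $(\operatorname{tr}\Sigma_{\nu_\pm})^{1/2}$, each of which is at most $\sqrt n$ by Lemma 6. Hence
$$\|\nabla f\|\le2\sqrt\lambda,\qquad|\operatorname{tr}\nabla^2f|\le4\sqrt{n\lambda}.$$
As $\|\nabla\lambda\|\le\|\nabla f\|$, the function $\sqrt\lambda$ is $1$-Lipschitz. Put $W=2(\sqrt{\lambda_0}+\ell)$. Throughout the ball $\|z\|\le\ell$, we then have $\|\nabla f\|\le W$ and $|\operatorname{tr}\nabla^2f|\le2\sqrt n\,W$.

**Fluctuation of $f$.** Let $Z=f(z)-f(0)$. The derivative in $\rho$ of the mean of $f$ over the sphere of radius $\rho$ equals $\rho/n$ times the mean of $\operatorname{tr}\nabla^2f$ over the enclosed ball. Therefore $|\mathbb EZ|\le\ell^2W/\sqrt n$. Concentration on the sphere (Lemma 6) gives
$$\mathbb E\cosh Z\le\cosh(\mathbb EZ)\,e^{\ell^2W^2/n}\le e^{\ell^4W^2/n}\le e^{\epsilon(\lambda_0+\ell^2)},\qquad\epsilon:=8\ell^4/n .$$

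**The divergence.** Let $\psi(v)=\log(1+e^v)$. Then
$$\mathsf{kl}(a(0)\|a(z))=\psi(f(0)+Z)-\psi(f(0))-\psi'(f(0))Z .$$
We have $\psi''(f(0))=e^{-\lambda_0}$, and $\log\psi''$ is $1$-Lipschitz. So the right side is at most $e^{-\lambda_0}(e^{|Z|}-1-|Z|)\le2e^{-\lambda_0}(\cosh Z-1)$. Using $e^v-1\le ve^v$, we get
$$\mathbb E\,\mathsf{kl}(a(0)\|a(z))\le2\epsilon(\lambda_0+\ell^2)\,e^{-(1-\epsilon)\lambda_0+\epsilon\ell^2}.$$
Note that $\epsilon\ell^2=o(1)$. If $\lambda_0\le\ell^2$, the bound is $O(\epsilon\ell^2e^{-\lambda_0})=O(\epsilon\ell^2a(0))$. If $\lambda_0>\ell^2$, it is $O(\epsilon e^{-\lambda_0/2})=O(\epsilon/m)$. ∎

### 4.2 Adaptive transcripts

**Proposition 15.** *Consider a procedure that accesses $(g,u)$ only through at most $T$ adaptive scans. Let its transcript $\omega$ consist of its random seed and all answers. Then the laws of $(u,\omega)$ satisfy*
$$\mathsf{KL}(\mathbf P_{u,\omega}\,\|\,\mathbf Q_{u,\omega})\lesssim T\ell^6/d .$$
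*If each positive test also reveals the tested vector $g_j$, the divergence is $O(T\ell^2)$. In both cases,*
$$\mathbf Q(\mathcal M\mid u,\omega)\ge\mathbf P(\mathcal M\mid u,\omega)\quad\text{almost surely}.\tag{4.1}$$

*Proof.* Fix the seed and apply the chain rule over tests. Given the past, the tested vector is a Gaussian restricted to a convex set $S$. If one of the two answers cuts out a null subset of $S$, the test contributes nothing. Otherwise it contributes $\mathsf{kl}(a(0)\|a(-\ell u))$.

Under $\mathbf P$ the past is independent of $u$, so Lemma 14 bounds the average of this contribution over $u$. There are at most $mT$ tests. The expected sum of the numbers $a(0)$ is at most the expected number of positive answers, which is at most $T$. This proves the first bound.

Revealing a vector known to lie in a convex set $S$ contributes $\mathsf{KL}(\gamma_0(\cdot\mid S)\,\|\,\gamma_{-\ell u}(\cdot\mid S))$. These two laws belong to an exponential family whose covariances are at most $I$, so the contribution is at most $\ell^2/2$. Later tests on that vector contribute nothing. This proves the second bound.

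Finally, given $(u,\omega)$, the $g_j$ are independent under both laws. The conditional law of $g_j$ under $\mathbf Q$ is its conditional law under $\mathbf P$, reweighted by $e^{-\ell\xi_j}$. This weight decreases in $\xi_j$, so it can only raise the probability that $\xi_j\le2\ell$. Multiplying over $j$ gives (4.1). ∎

## 5 Lower bound for Rényi guarantees

### 5.1 The query complexity of a true warm start

**Theorem 16.** *There is a universal $c>0$ such that the following holds for every $q\in(1,\infty]$ and all $d\ge d_0(q)$. Let $1.01\le D\le\sqrt d/\log d$ and $\Delta\le D\sqrt d/10^4$. Every $(q,\Delta)$-sampler for $\mathscr H_d(D)$, and hence every one for $\mathscr C_d(D)$, has cost at least*
$$c\Big(1-\frac1q\Big)\frac{d^{3/2}D}{\log^6d}.$$
*If the sampler instead queries a separation oracle, and must work for every valid such oracle, its cost is at least $c(1-1/q)\sqrt d\,D/\log^2d$.*

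The proof uses the cost only to see that, with probability at least $1/4$, a point is returned within four times that many queries. The theorem therefore also holds if queries are counted conditionally on success, as in [KZ24].

### 5.2 Proof details

Let $T$ be four times the cost, rounded down. We may assume that $T\le d^2$. By Markov's inequality, on each body of the family the sampler returns a point within $T$ queries with probability at least $1/4$.

**The simulation.** For any $(g,u)$, run the sampler for at most $T$ queries. Answer *No* to queries outside $B_{2\sqrt d}$. Answer all other queries according to the plain body $\mathcal K[V_g]$, using one scan each. Let $\omega$ be the transcript.

Let $\mathcal E_0$ be the event that the sampler returns a point of $B_{2\sqrt d}$, and that this point and all scanned queries satisfy $\langle u,x\rangle\le\tau$. This event depends only on $(u,\omega)$. Put $\mathcal E=\mathcal E_0\cap\mathcal M$.

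**The event is likely under $\mathbf P$.** If $g$ is regular, the simulation is a true run on $\mathcal K[V_g]$, by Lemma 13(1). Any output then lies in that body almost surely, since its divergence is finite. By Lemma 11, a point of $B_{2\sqrt d}$ is returned with probability at least $1/4-o(1)$.

The direction $u$ is independent of $\omega$. By Lemma 6, each of the at most $T+1$ relevant points violates $\langle u,x\rangle\le\tau$ with probability at most $e^{-n\tau^2/(8d)}\le d^{-5}$. Also $\mathbf P(\mathcal M^c)\le me^{-2\ell^2}=o(1)$. Hence
$$\mathbf P(\mathcal E)\ge1/5 .\tag{5.1}$$

**The event is rare under $\mathbf Q$.** Suppose that $(g,u)$ is regular and that $\mathcal E_0$ occurs. Every answer in the simulation is then also correct for the stretched body $\mathcal K[V_{g,u}]$. With the same seed, the true run on that body therefore returns a point with $\langle u,x\rangle\le\tau$.

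By (2.1) and Lemma 12, this has probability at most $\exp\big((1-\frac1q)(\Delta-\sigma\sqrt d/5)\big)$ for each fixed regular pair. We have $\Delta\le\sigma\sqrt d/10$. Pairs that are not regular contribute $e^{-\Omega(d)}$ to $\mathbf Q(\mathcal E)$, by Lemma 11. Since $\sigma\sqrt d=o(d)$,
$$\mathbf Q(\mathcal E)\le2\exp\Big(-\Big(1-\frac1q\Big)\frac{\sigma\sqrt d}{10}\Big).\tag{5.2}$$

**Comparing the two laws.** The event $\mathcal E$ depends on $g$ as well as on $(u,\omega)$, so we pass through a third law $\mathbf H$. It draws $(u,\omega)$ from $\mathbf P$, and then draws $g$ from $\mathbf Q(\cdot\mid u,\omega)$. By the chain rule,
$$\mathsf{KL}(\mathbf H\|\mathbf Q)=\mathsf{KL}(\mathbf P_{u,\omega}\|\mathbf Q_{u,\omega}).$$
By (4.1) and (5.1), $\mathbf H(\mathcal E)\ge\mathbf P(\mathcal E)\ge1/5$. Data processing and (5.2) give
$$\mathsf{KL}(\mathbf P_{u,\omega}\|\mathbf Q_{u,\omega})\ge\mathbf H(\mathcal E)\log\frac1{\mathbf Q(\mathcal E)}-\log2\ge\Big(1-\frac1q\Big)\frac{\sigma\sqrt d}{50}-1 .$$
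By Proposition 15, the left side is $O(T\ell^6/d)$. This proves the bound for membership queries.

**Separation queries.** Each body is the intersection of the $m$ smooth convex constraints obtained by replacing $\Gamma(x)$ with $\langle g_j,x\rangle$. For a query in $B_{2\sqrt d}$ that lies outside the body, let the oracle return the gradient of the first violated constraint. For a query outside $B_{2\sqrt d}$, let it return the radial direction.

These are valid separation oracles. The plain and stretched versions agree wherever $\langle u,x\rangle\le\tau$, and the plain version can be simulated by a scan that reveals the violated $g_j$. The same argument, with the second bound of Proposition 15, completes the proof. ∎

## 6 Upper bounds in Rényi infinity and KL

### 6.1 Proximal sampler for Lipschitz potentials

Both upper bounds use the following variant of the sampler of [GLL22]. We include a proof because we need it under a log-Sobolev inequality and with inexact function values.

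**Lemma 17.** *Let $B$ be a known ball of radius $R$ in dimension at most $d$. Let $U:B\to\mathbb R$ be convex and $G$-Lipschitz, and suppose that $\mu\propto e^{-U}\mathbb 1_B$ satisfies $C_{\mathsf{LSI}}(\mu)\le L$. Assume $GR\le d^3$ and $G^2L\le d^3$. Then one can sample within total variation $d^{-3}$ of $\mu$ using $\widetilde O(1+G^2L)$ evaluations of $U$, each with error at most $d^{-10}$.*

*Proof.* Start from the uniform law on $B$, whose KL divergence from $\mu$ is at most $2GR$. Take $h=(G\ell)^{-2}$. By Lemma 9(1), $O((1+L/h)\ell)$ exact iterations reach total variation $d^{-4}$.

The second step of an iteration must sample from $\mu_y\propto e^{-U}\rho_y$, where $\rho_y=\mathcal N(y,hI)|_B$. Sampling from $\rho_y$ needs no queries. Let $\bar U=\mathbb E_{\rho_y}U$ and $\mathcal G=\{|U-\bar U|\le1\}$. By Lemma 6, $\rho_y(\mathcal G^c)\le2e^{-\ell^2/2}$. By the Jensen and Cauchy–Schwarz inequalities,
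$$\mu_y(\mathcal G^c)\le\big(\mathbb E_{\rho_y}e^{-2(U-\bar U)}\big)^{1/2}\rho_y(\mathcal G^c)^{1/2}=e^{-\Omega(\ell^2)}.$$

Draw a reference point $x'\sim\rho_y$. Then draw up to $\lceil\ell^2\rceil$ proposals $x\sim\rho_y$, accepting each with probability $\min\{1,e^{U(x')-U(x)-2}\}$. Return the first accepted proposal, or $x'$ if there is none.

Up to total variation $e^{-\Omega(\ell^2)}$, all these draws come from $\rho_y(\cdot\mid\mathcal G)$. For such draws the exponential lies in $[e^{-4},1]$. The procedure is then exact rejection sampling for $\mu_y(\cdot\mid\mathcal G)$, and it rejects every proposal with probability $e^{-\Omega(\ell^2)}$. Evaluation errors change each acceptance probability by $O(d^{-10})$. Summing these errors over all iterations proves the lemma. ∎

### 6.2 A matching Rényi-infinity guarantee

The next theorem combines known tools. Its role is to show that Theorem 16 is sharp for constant $D$.

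**Theorem 18.** *For $1\le D\le\sqrt d$, the class $\mathscr C_d(D)$ has an $(\infty,\log2)$-sampler that always makes $\widetilde O(d^{3/2}D^2)$ membership queries.*

*Proof.* **A start in total variation.** Let $U(x)=2d(\|x\|_{\mathcal K}-1)_+$ on $B_D$, where $\|\cdot\|_{\mathcal K}$ is the gauge of $\mathcal K$. This function is convex and $2d$-Lipschitz, and bisection evaluates it to error $d^{-10}$ with $O(\ell)$ queries. Moreover,
$$\int_{B_D}e^{-U}\le\operatorname{vol}(\mathcal K)\Big(1+\int_0^\infty d\,(1+v)^{d-1}e^{-2dv}\,\mathrm dv\Big)\le2\operatorname{vol}(\mathcal K).$$
So $\mu\propto e^{-U}\mathbb 1_{B_D}$ satisfies $\mu\ge\frac12\pi$, and $\mu(\cdot\mid\mathcal K)=\pi$. By Lemmas 7 and 8, both $\mu$ and $\pi$ have log-Sobolev constant $\widetilde O(D^2/\sqrt d)$.

Apply Lemma 17 ten times. Let $X_0$ be the first sample that lies in $\mathcal K$, or the origin if there is none. The law of $X_0$ is within total variation $1/100$ of $\pi$, and the cost is $\widetilde O(d^{3/2}D^2)$.

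**A pointwise bound.** Choose $J=2j=\widetilde O(d^{3/2}D^2)$ and $h$ so that parts (2) and (3) of Lemma 9 both apply. Run Prox-uniform from $X_0$ for $J$ iterations. Declare failure also if the number of queries exceeds $100$ times the bound in part (3). A run started from $\pi$ succeeds with probability at least $0.98$, so ours succeeds with probability at least $0.97$.

Let $k_j(x,\cdot)$ be the density of $\delta_xP^j$ with respect to $\pi$. By reversibility and Cauchy–Schwarz,
$$k_{2j}(x,x')=\int k_j(x,z)\,k_j(x',z)\,\pi(\mathrm dz)\le e^{1/10}.$$
A successful run agrees with the exact chain driven by the same randomness. Hence the output law conditional on success is at most $(e^{1/10}/0.97)\,\pi\le2\pi$. ∎

### 6.3 A KL guarantee with nearly linear complexity

**Theorem 19.** *For $1.01\le D\le2$, there is an algorithm that never declares failure and always makes $\widetilde O(d)$ membership queries, whose output law $\nu$ satisfies $\mathsf{KL}(\nu\|\pi_{\mathcal K})=O(\log d/d)$ for every $\mathcal K\in\mathscr H_d(D)$.*

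*Proof.* Work with the unscaled body $\mathcal K[V]$. Here $r\ge0.99\sqrt d$.

**Evaluating the potential.** For $\|x\|\le\sqrt d/2$, bisection on $\|w\|$ finds $V(x)$ to error $d^{-100}$ with $O(\ell)$ queries. On the unit ball $V=V_g$. By homogeneity, we can therefore evaluate $\Gamma$ to error $d^{-90}$ on $B_d$. We can then also evaluate $\Phi=V_g-V$ on $B_{\sqrt d/2}$. This function vanishes for a plain body, and it equals $\varphi(\langle u,x\rangle)$ for a stretched body.

**Finding one gradient.** Draw $Z\sim\mathcal N(0,I_n)$. Let $\hat g$ be the vector of forward difference quotients of $\Gamma$ at $Z$, with step $\eta=d^{-10}$. By convexity, up to evaluation error,
$$0\le\hat g_i-\partial_i\Gamma(Z)\le\partial_i\Gamma(Z+\eta e_i)-\partial_i\Gamma(Z).$$
We have $|\partial_i\Gamma|\le\sqrt d$, and the laws of $Z$ and $Z+\eta e_i$ are within total variation $\eta/2$. So the right side has expectation at most $\sqrt d\,\eta$. Thus $\|\hat g-\nabla\Gamma(Z)\|\le1$ with probability $1-O(d^{-2})$.

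Suppose that the body is stretched. Write $Z=\rho\theta+tu$, where $\theta\perp u$ is a unit vector. With probability $1-O(d^{-2})$, the direction $\theta$ is good, $\rho\ge\sqrt d/2$, and $|t|\le\ell$. The gradient $g_*=\nabla\Gamma(Z)$ is one of the $g_j$, so (R2) and (R3) give
$$\langle g_*,\rho\theta+tu\rangle\ge(1-\delta)\ell\rho-\ell^2,\qquad\langle g_*,\rho\theta+\rho u/5\rangle\le0.9\,\ell\rho .$$
Subtracting yields $\langle g_*,u\rangle\le-0.4\,\ell$. Hence $x_0=-\hat g/4$ satisfies $\|x_0\|\le\sqrt d/3$ and $\langle u,x_0\rangle\ge\ell/12\ge\tau+2$.

**Finding $u$.** If $\|x_0\|>\sqrt d/3$, or if the computed value of $\Phi(x_0)$ is below $1$, treat the body as plain. Otherwise, evaluate $\Phi(x_0+e_i)$ for all $i\le n$.

A plain body is always treated as plain. For a stretched body, on the event above, we have $\Phi(x_0)\ge2$, and all evaluated points satisfy $\langle u,x\rangle\ge\tau+1$. Since $\varphi'\ge1$ on $[\tau+1,\infty)$, inverting $\varphi$ recovers each $u_i=\langle u,x_0+e_i\rangle-\langle u,x_0\rangle$ to error $d^{-50}$. So with probability $1-O(d^{-2})$, we can now evaluate $\widetilde V$ on $B=B_{2\sqrt d}\subset\mathbb R^n$ to error $d^{-40}$.

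**Sampling.** Define $v_1$ by $1-2v_1/d=e^{-6}$. Let $\Psi_1$ equal the function $\Psi$ of (3.5) up to $v_1$, and continue along its tangent line afterwards. Then $\Psi_1\le\Psi$, and $1/4\le\Psi_1'\le e^6$ on $[-d/2,\infty)$. So $U=\Psi_1\circ\widetilde V$ is $\frac14$-strongly convex and $O(\sqrt d)$-Lipschitz on $B$. Lemma 17 samples from $\mu\propto e^{-U}\mathbb 1_B$ with $\widetilde O(d)$ queries.

On the set $\{\widetilde V>v_1\}$ we have $U>3p$, whereas $U(0)=o(d)$. Convexity gives $e^{-U(x)/2}\le e^{U(0)/2}e^{-U(x/2)}$. Therefore
$$\mu(\widetilde V>v_1)\le e^{-3p/2}\,\frac{\int_Be^{-U/2}}{\int_Be^{-U}}\le e^{-3p/2}\,2^n\,e^{o(d)}=e^{-\Omega(d)}.$$
The unnormalized $x$-marginal $e^{-\Psi\circ\widetilde V}$ of $\mathcal K[\widetilde V]$ is supported in $B$. It is at most $e^{-U}$, with equality where $\widetilde V\le v_1$. After normalization it is thus within total variation $e^{-\Omega(d)}$ of $\mu$.

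Given $x$, draw $w$ uniformly from the ball of squared radius $(d-2\widetilde V(x))_+$. Evaluation errors are negligible here, since this quantity is at least $e^{-6}d$ when $\widetilde V(x)\le v_1$. By Lemma 13(2), the point $X=(x,w)$ is within total variation $O(d^{-2})$ of uniform on $\mathcal K[V]$.

**From total variation to KL.** Rescale so that $B_1\subseteq\mathcal K\subseteq B_2$. Query $X$, and replace it by the origin if it lies outside $\mathcal K$. Return
$$X'=(1-d^{-2})X+d^{-2}Y,\qquad Y\text{ uniform on }B_1 .$$
This point lies in $\mathcal K$. Write the law of $X$ as $\nu_1+\nu_2$, where $\nu_1\le\pi$ and $\nu_2$ has mass $\epsilon=O(d^{-2})$. The image of $\nu_1$ under the last step is at most $(1-d^{-2})^{-d}\pi$. The image of $\nu_2$ is at most $\epsilon(2d^2)^d\pi$. By convexity of the KL divergence,
$$\mathsf{KL}(\nu\|\pi)\le\log\frac{(1-d^{-2})^{-d}}{1-\epsilon}+\epsilon\,d\log(2d^2)=O\Big(\frac{\log d}d\Big).\qquad∎$$

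## 7 Conclusion

For constant $D\ge1.01$, a true warm start on $\mathscr C_d(D)$ costs $\widetilde\Theta(d^{3/2})$ membership queries. For $D\le2$, the bodies that force this cost are polynomially cheaper to sample in KL divergence. Two questions remain.

- For growing $D$, our bounds $d^{3/2}D$ and $d^{3/2}D^2$ differ. In particular, we do not decide whether a true warm start for a well-rounded body with $C\asymp1$ needs more than $\widetilde O(d^2)$ queries.
- The lower bound hides the location of the bulk of the mass. It does not apply when the centroid or an $O(1)$-warm start is supplied. Is there an oracle separation between $\mathcal R_\infty$ and $\mathsf{TV}$ in either of those settings?
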